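# Regular polygons and a sharp lower bound for the Coulomb gas on a circle at β = 2

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ unit charges on a circle at inverse temperature $\beta=2$, in the field of $n$ positive charges fixed on the same circle. Once the direct interaction of the fixed charges is factored out, the partition function is a Toeplitz determinant with Fisher–Hartwig singularities. We prove that for every $N$ and every cyclic order of the fixed charges, this determinant has exactly one critical point up to rotation, and that this point is its minimum. For equal charges the minimizer is the regular polygon. This gives an explicit sharp lower bound for joint moments of the CUE characteristic polynomial with equal positive exponents. Two examples limit further improvement. For every $\beta>2$ the polygon fails to be the minimizer already when $n=N=2$. At $\beta=2$ the exact Hessian at the polygon vanishes whenever $n$ divides $N$, and it shows that the electrostatic large $N$ limit cannot be differentiated twice in the positions of the charges.

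## 1 Introduction

A log-gas on the unit circle with inserted point charges describes string emission from a decaying D-brane [1, 2], the density matrix of impenetrable bosons [3], and moments of characteristic polynomials. With charges $\xi_a$ at points $w_a$, its partition function is

$$
Z_n=D_N\prod_{a<b}|w_a-w_b|^{\beta\xi_a\xi_b},\qquad
D_N=\frac1{N!}\int\prod_{j=1}^N\frac{dt_j}{2\pi}\prod_{i<j}|e^{it_i}-e^{it_j}|^\beta\prod_{j,a}|e^{it_j}-w_a|^{\beta\xi_a}. \tag{1}
$$

We study the factor $D_N$, which contains the whole effect of the gas. We assume $N\ge1$, $n\ge2$ and $\xi_a>0$, and put $\Xi=\sum_a\xi_a$. Unless stated otherwise, $\beta=2$ and all charges are boundary charges, $w_a=e^{i\tau_a}$. Then

$$
D_N=\det T_N(h)=\Big\langle\prod_a|\det(w_a-U)|^{2\xi_a}\Big\rangle_{{\rm CUE}(N)},\qquad h(t)=\prod_a|e^{it}-w_a|^{2\xi_a},
$$

where $T_N(h)$ is the $N\times N$ Toeplitz matrix of $h$. For one charge $\xi$ and $M$ particles, the Selberg integral gives

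$$
I_M(\xi)=\prod_{j=1}^M\frac{\Gamma(j)\Gamma(j+2\xi)}{\Gamma(j+\xi)^2},\qquad I_0=1. \tag{2}
$$

Jokela, Järvinen and Keski-Vakkuri [1] used continuum electrostatics to find the leading term of $\log Z_n$ when $N,\xi_a\to\infty$ with fixed ratios. Their explicit boundary solutions with more than two charges all lie on regular polygons. We ask what these special configurations imply about general ones at finite $N$.

For general positions the known results are asymptotic or hold up to unspecified constants. Widom [4] found the large $N$ behavior for fixed charges at distinct points, and Claeys and Krasovsky [5] treated two merging charges. Fahs [6] determined $D_N$ up to a bounded factor, uniformly in the positions, for a fixed set of charges. Recent work covers wider classes of symbols [7] and general $\beta$ [8].

The minimum over the positions of equal charges is known at the two ends of the range of $N$. For $N=1$, the polynomial $z^n-1$ has the least $L^{2\xi}$ mean among monic polynomials with $n$ zeros on the circle. This follows from van der Corput and Visser [9] for $\xi\ge1/2$ and from Arestov [10] in general, and was recently refined by Zhang [11]. For $N\to\infty$, Widom's formula turns the question into the classical fact that the regular polygon maximizes $\prod_{a<b}|w_a-w_b|$. In this paper we settle every $N$.

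**Theorem 1.** *Let $\beta=2$, let all charges equal $\xi>0$, and write $N=nM+r$ with $0\le r<n$. For any points $w_1,\dots,w_n$ on the unit circle, not necessarily distinct,*

$$
D_N\ \ge\ I_{M+1}(\xi)^{\,r}\,I_M(\xi)^{\,n-r}. \tag{3}
$$

*Equality holds if and only if the points form a regular $n$-gon.*

This follows from a statement about arbitrary positive charges. Let $\Omega=\{\tau_1<\dots<\tau_n<\tau_1+2\pi\}$ be the set of configurations with a given cyclic order.

**Theorem 2.** *Let $\beta=2$ and $\xi_1,\dots,\xi_n>0$. Up to rotation, $D_N$ has exactly one critical point in $\Omega$, and this point is its only minimizer on $\overline\Omega$.*

The function $\log D_N$ need not be convex on $\Omega$. For example, two unit charges at angle $\tau$ give $D_1=4+2\cos\tau$. We show instead that at every critical point the Hessian equals

$$
\tfrac14N(N+2\Xi)\,\big(A\circ A^{-1}-\mathbf 1\big),
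$$

where $A$ is positive definite and $\circ$ is the entrywise product. This matrix is positive semidefinite by an inequality of Fiedler [12].

The idea of deducing uniqueness from a sign condition at all solutions is familiar from quadrature with multiple nodes [13], which is closely related to the case $N=1$. Our Hessian can vanish, so we use a gradient flow where [13] uses degree theory. The integrations by parts below are of the kind used in the isomonodromic theory of orthogonal polynomials [14].

Section 2 derives the Hessian identity and proves Theorem 2. Section 3 proves Theorem 1, gives the counterexample for $\beta>2$, and compares the exact Hessian with electrostatics. Section 4 extends the bound to charges off the circle. Appendix A contains two computations used in Section 2.

## 2 Variation of the partition function at finite $N$

Put $F=\log D_N$, and extend the indices by $\tau_{a+n}=\tau_a+2\pi$ and $\xi_{a+n}=\xi_a$. The function $F$ is continuous on $\overline\Omega$. It is real analytic on $\Omega$, because on $[\tau_a,\tau_{a+1}]$ the substitution $t=\tau_a+x(\tau_{a+1}-\tau_a)$ turns $h$ into $x^{2\xi_a}(1-x)^{2\xi_{a+1}}$ times a function analytic on $[0,1]\times\Omega$.

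### 2.1 First and second derivatives

Fix $\tau\in\Omega$ and write

$$
s_a(t)=\sin\frac{t-\tau_a}2,\qquad c_a(t)=\cot\frac{t-\tau_a}2,\qquad \langle p,q\rangle=\int_0^{2\pi}p\,q\,h\,\frac{dt}{2\pi}.
$$

Then $h'=h\sum_a\xi_ac_a$ and $\partial_ah=-\xi_ac_ah$, where $\partial_a=\partial/\partial\tau_a$. Since $\xi_a>0$, a simple pole at $\tau_a$ is integrable against $h$. No integral below has a worse singularity.

Let $V_N$ be the $N$-dimensional space of real-valued combinations of $e^{ikt}$, $k=-\frac{N-1}2,\dots,\frac{N-1}2$. If $g\in V_{N+1}$ vanishes at $\tau_a$, then $g/s_a\in V_N$. Choose an orthonormal basis $q_1,\dots,q_N$ of $V_N$ and set

$$
\Pi\phi=\sum_j\langle\phi,q_j\rangle q_j,\qquad K(x,y)=\sum_jq_j(x)q_j(y),\qquad k_a=K(\cdot,\tau_a),\qquad K_{ab}=K(\tau_a,\tau_b).
$$

The density of the gas is $\rho(t)=K(t,t)h(t)/2\pi$. It has mass $N$, and $K(t,t)>0$ everywhere.

Define

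$$
p_a=\Pi\,\frac{\cos\frac{N(t-\tau_a)}2}{s_a},\qquad g_a=\cos\frac{N(t-\tau_a)}2-s_ap_a,\qquad e_a=\frac{g_a}{s_a}. \tag{4}
$$

Thus $g_a\in V_{N+1}$, $g_a(\tau_a)=1$ and $\Pi e_a=0$. For $q\in V_N$ the function $c_aq-q(\tau_a)e_a$ lies in $V_N$, so

$$
c_aq=C_aq+q(\tau_a)e_a,\qquad\text{where } C_aq=\Pi(c_aq). \tag{5}
$$

The operator $C_a$ is symmetric on $V_N$. Put

$$
u_a=\operatorname{tr}C_a=\int c_a\,\rho\,dt,\qquad L_{ab}=\langle e_a,e_b\rangle\quad(a\ne b).
$$

Up to a constant, $D_N$ is the Gram determinant of a fixed basis of $V_N$. Differentiating it and using (5), we get

$$
\partial_aF=-\xi_au_a, \tag{6}
$$

$$
\partial_a\partial_bF=\xi_a\xi_b\Big(\int c_ac_b\,\rho\,dt-\operatorname{tr}C_aC_b\Big)=\xi_a\xi_bK_{ab}L_{ab}\qquad(a\ne b). \tag{7}
$$

By rotation invariance each row of the Hessian sums to zero, which fixes its diagonal.

### 2.2 The Hessian identity

Let

$$
A_{ab}=\sqrt{\xi_a\xi_b}\,K_{ab}+\tfrac12\delta_{ab}K_{aa},\qquad \gamma=\tfrac14N(N+2\Xi). \tag{8}
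$$

The matrix $A$ is a Gram matrix plus a positive diagonal matrix, so it is positive definite. We use the norm $|x|^2=\sum_a\xi_ax_a^2$.

**Proposition 3.** *Uniformly on compact subsets of $\Omega$,*

$$
\operatorname{Hess}F=\gamma\,(A\circ A^{-1}-\mathbf 1)+O(|u|). \tag{9}
$$

*Consequently, on each compact subset there is a constant $\Lambda$ such that*

$$
\operatorname{Hess}F(x,x)\ge-\Lambda\,|u|\,|x|^2\qquad(x\in\mathbb R^n). \tag{10}
$$

*Proof.* Appendix A.1 shows that $g_b'(\tau_b)=-u_b/2$. Hence

$$
v_b=\frac{g_b'+\frac12u_bg_b}{s_b}=e_b'+\tfrac12(c_b+u_b)e_b \tag{11}
$$

belongs to $V_N$. We derive two relations for $v_b$.

First, take $q\in V_N$ with $q(\tau_b)=0$. Then $qe_bh$ is periodic and absolutely continuous, so

$$
0=\langle q',e_b\rangle+\langle q,e_b'\rangle+\sum_d\xi_d\langle c_dq,e_b\rangle .
$$

The functions $q$, $q'$ and $c_bq$ lie in $V_N$ and are therefore orthogonal to $e_b$. By (5) and (11), what remains is

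$$
0=\langle q,v_b\rangle+\sum_{d\ne b}\xi_d\,q(\tau_d)L_{db}.
$$

This holds for every $q\in V_N$ orthogonal to $k_b$. So there is a real number $\kappa_b$ with

$$
\kappa_bk_b+\sum_{d\ne b}\xi_dL_{db}\,k_d=-v_b. \tag{12}
$$

Second, for $a\ne b$ consider

$$
\phi=\big(c_a-c_a(\tau_b)\big)e_b-e_b(\tau_a)e_a=\frac{g_b-g_b(\tau_a)g_a}{s_b(\tau_a)\,s_a}.
$$

The last expression shows that $\phi\in V_N$. The middle one then gives $\phi=\Pi\phi=\Pi(c_ae_b)$, which equals $L_{ab}k_a$ by (5). Evaluating at $\tau_a$, we find

$$
K_{aa}L_{ab}=\frac{2g_b'(\tau_a)+u_ag_b(\tau_a)}{s_b(\tau_a)}=2v_b(\tau_a)+(u_a-u_b)\,e_b(\tau_a). \tag{13}
$$

Now define $B_{ab}=\sqrt{\xi_a\xi_b}\,L_{ab}$ for $a\ne b$, and $B_{bb}=\kappa_b$. By (12), for all $a,b$,

$$
(AB)_{ab}=-\sqrt{\xi_a\xi_b}\,v_b(\tau_a)+\tfrac12K_{aa}B_{ab}. \tag{14}
$$

For $a\ne b$, equation (13) reduces this to

$$
(AB)_{ab}=\tfrac12\sqrt{\xi_a\xi_b}\,(u_a-u_b)\,e_b(\tau_a).
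$$

The diagonal entries are computed in Appendix A.2:

$$
(AB)_{bb}=\gamma+\tfrac14u_b^2-\tfrac12\sum_{d\ne b}\xi_d\,c_d(\tau_b)(u_b-u_d). \tag{15}
$$

The quantities $A^{\pm1}$, $u$, $e_b(\tau_a)$ and $c_d(\tau_b)$ are continuous on $\Omega$. Thus $B=\gamma A^{-1}+O(|u|)$ on compact subsets.

By (7), $\partial_a\partial_bF=A_{ab}B_{ab}$ for $a\ne b$, which proves (9) off the diagonal. The rows of $A\circ A^{-1}-\mathbf 1$ sum to zero, as do those of the Hessian. So (9) also holds on the diagonal.

Finally we recall the proof of Fiedler's inequality. With $X=\operatorname{diag}(x_a)$ and $Y=A^{-1/2}XA^{1/2}$,

$$
x^T(A\circ A^{-1})x=\operatorname{tr}YY^T\ge\operatorname{tr}Y^2=\sum_ax_a^2 .
$$

Together with (9), this gives (10). ∎

### 2.3 Nearby charges

Since $F$ stays finite when charges collide, the boundary of $\Omega$ needs a separate argument. We show that a tight cluster expands under the flow $\dot\tau_a=u_a$.

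**Lemma 4.** *There is $\delta_0>0$, depending on $N$ and the charges, with the following property. If $\tau\in\Omega$, $a<b<a+n$, and*

$$
\tau_b-\tau_a\le\delta_0\min(\tau_{b+1}-\tau_a,\ \tau_b-\tau_{a-1}),
$$

*then $u_b>u_a$.*

*Proof.* Otherwise there are fixed $a,b$ and a sequence of configurations with $u_b\le u_a$ in which the ratio of $\tau_b-\tau_a$ to the minimum tends to zero. Rotate so that $\tau_a=-\epsilon$ and $\tau_b=\epsilon$. Then $\epsilon\to0$, and the distance from the cluster to any other charge, divided by $\epsilon$, tends to infinity.

Along a subsequence, $\tau_d/\epsilon\to x_d\in[-1,1]$ for $a\le d\le b$. Put $W(x)=\prod_{d=a}^b|x-x_d|^{2\xi_d}$. We have

$$
u_b-u_a=\int_{-\pi}^{\pi}\frac{2\sin\epsilon}{\cos\epsilon-\cos t}\,\rho(t)\,dt .
$$

The integrand is nonnegative for $|t|>\epsilon$. So for fixed $R>1$ and small $\epsilon$, its integral over $|t|\le R\epsilon$ is at most zero.

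The function $K(t,t)$ is continuous and positive on the compact torus of all $(t,\tau)$, collisions included. Hence, uniformly for $|x|\le R$,

$$
\frac{\rho(\epsilon x)}{\cos\epsilon-\cos\epsilon x}=m\,(1+o(1))\,\frac{\prod_{d=a}^b|x-\tau_d/\epsilon|^{2\xi_d}}{x^2-1},
$$

where $m>0$ does not depend on $x$. The last fraction is bounded in modulus by a constant times $|x+1|^{2\xi_a-1}|x-1|^{2\xi_b-1}$. We apply dominated convergence and then let $R\to\infty$, obtaining

$$
\int_{|x|>1}\frac{W(x)}{x^2-1}\,dx\le\int_{-1}^1\frac{W(x)}{1-x^2}\,dx<\infty .
$$

The left side equals $\int_{-1}^1W(1/x)(1-x^2)^{-1}dx$. For $0<|x|<1$,

$$
(1-xx_d)^2-(x-x_d)^2=(1-x^2)(1-x_d^2)\ge0,
$$

so $|1/x-x_d|>|x-x_d|$. Thus $W(1/x)>W(x)$, a contradiction. ∎

### 2.4 Uniqueness of the critical point

We now prove Theorem 2, using two published facts.

* **Łojasiewicz's inequality** [15]. If $F$ is real analytic near $p$, there are $c>0$ and $0<\theta<1$ such that $|\nabla F|\ge c|F-F(p)|^\theta$ near $p$.
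* **The fundamental class of Borel and Haefliger** [16]. A nonempty compact real analytic set of dimension $d$ has nonzero $d$-th homology with coefficients in $\mathbb Z/2$.

Remove rotations by restricting to $\Omega_0=\{\tau\in\Omega:\sum_a\xi_a\tau_a=0\}$. By (6), the gradient of $F$ for the norm $|\cdot|$ is $-u$, and it is tangent to $\Omega_0$. Let $\Phi_\sigma$ be the flow of $\dot\tau=u$ at time $\sigma$.

*An invariant region.* For small $\delta<\min(\delta_0,1)$ let

$$
S_\delta=\{\tau\in\Omega_0:\ \tau_{a+k}-\tau_a\ge\delta^{\,n-k}\ \text{ for all $a$ and } 1\le k\le n-1\}.
$$

These compact convex sets increase to $\Omega_0$ as $\delta\to0$. Suppose one constraint is an equality, and put $b=a+k$. Both $\tau_{b+1}-\tau_a$ and $\tau_b-\tau_{a-1}$ are at least $\delta^{\,n-k-1}$; for $k=n-1$ they equal $2\pi$. Lemma 4 gives $u_b>u_a$.

The flow therefore points strictly inward on every face. It preserves $S_\delta$ for $\sigma\ge0$, and there is no critical point on $\partial S_\delta$.

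*Bounded length.* Cover $S_\delta$ by finitely many neighborhoods in which Łojasiewicz's inequality holds, with data $p_i,c_i,\theta_i$. Along a nonconstant trajectory $F$ strictly decreases. Its length is therefore

$$
\int_0^\infty|u|\,d\sigma=\int\frac{|dF|}{|\nabla F|}\le\sum_i\int_{\min F}^{\max F}\frac{df}{c_i|f-F(p_i)|^{\theta_i}}=:\ell<\infty .
$$

So $\Phi_\infty(\tau)=\lim_{\sigma\to\infty}\Phi_\sigma(\tau)$ exists and is a critical point.

*Continuity of the limit.* By (10), a tangent vector $x$ carried by the flow satisfies

$$
\frac{d}{d\sigma}|x|^2=-2\operatorname{Hess}F(x,x)\le2\Lambda|u|\,|x|^2 .
$$

Thus $|x(\sigma)|\le e^{\Lambda\ell}|x(0)|$. Since $S_\delta$ is convex, all the maps $\Phi_\sigma$ are Lipschitz with constant $e^{\Lambda\ell}$, and so is $\Phi_\infty$.

It follows that $\Phi_\infty$ is a continuous retraction of $S_\delta$ onto the set $\mathcal C$ of critical points in $S_\delta$. Hence $\mathcal C$ is contractible. It is also a compact real analytic subset of the interior of $S_\delta$, so by [16] it has dimension zero. Being finite and connected, it is a single point.

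*The minimum.* Letting $\delta\to0$, we see that $\Omega_0$ contains exactly one critical point $\tau^*$ and that every trajectory converges to it. In particular $F(\tau)>F(\tau^*)$ for all other $\tau\in\Omega_0$.

On a small sphere around $\tau^*$ we then have $F\ge F(\tau^*)+\eta$ for some $\eta>0$. Every trajectory starting outside the sphere crosses it, so the same bound holds everywhere outside. By continuity it holds on $\partial\Omega_0$. This proves Theorem 2. ∎

## 3 Boundary $n$-point functions

### 3.1 Symmetric configurations

Suppose that $\xi_{a+2}=\xi_a$ for all $a$. For each $a$, the reflection $\tau_b\mapsto-\tau_{2a-b}$ preserves both $\Omega$ and $D_N$. By Theorem 2 it maps $\tau^*$ to a rotation of itself, so

$$
\tau^*_{a+1}-\tau^*_a=\tau^*_a-\tau^*_{a-1}.
$$

The minimizer is therefore the regular polygon. This covers equal charges and, for even $n$, two alternating charges. In particular the antipodal, symmetric and quasi-symmetric configurations of [1] minimize $D_N$ in their cyclic orders for every $N$.

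For equal charges at $\tau_a=2\pi a/n$ the symbol is $h=|1-e^{int}|^{2\xi}$. Its Fourier coefficients vanish except at multiples of $n$. Sorting the indices by residue modulo $n$ splits $T_N(h)$ into $r$ blocks of size $M+1$ and $n-r$ blocks of size $M$, each a Toeplitz matrix of $|1-e^{it}|^{2\xi}$. This is the standard factorization under the power map [17], and it gives the right side of (3).

Every configuration of equal charges lies in $\overline\Omega$ after relabeling, so Theorem 1 follows. ∎

In the other direction, Hölder's inequality gives $D_N\le I_N(\Xi)$, with equality when all charges coincide. Together with (3), this determines the exact range of $D_N$ for equal charges.

### 3.2 The two-point function and lower temperatures

For $n=2$, $D_N$ depends only on $\tau=\tau_2-\tau_1$ and is symmetric about $\tau=\pi$. By Theorem 2 it is strictly decreasing on $[0,\pi]$, for every $N$ and all $\xi_1,\xi_2>0$. For $\xi_1=\xi_2=1/2$ this says that Lenard's density matrix [3] of $N+1$ impenetrable bosons on a ring decreases strictly with distance.

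The next example shows that neither theorem extends to any $\beta>2$.

**Proposition 5.** *Let $\beta>2$, $n=N=2$ and $\xi_1,\xi_2>0$. Then $\tau=\pi$ is a strict local maximum of $D_2$.*

*Proof.* By symmetry $D_2'(\pi)=0$, and $D_2''=-\partial_1\partial_2D_2$. Take $\tau_1=0$ and $\tau_2=\pi$, and substitute $x=\tan(t_1/2)$, $y=\tan(t_2/2)$ in (1). Then $c_1(t_1)=1/x$ and $c_2(t_1)=-x$. Up to a positive factor, $D_2''(\pi)$ is the absolutely convergent integral

$$
\iint_{\mathbb R^2}\frac{(x+y)^2}{xy}\,|x-y|^\beta\mu(x)\mu(y)\,dx\,dy,\qquad \mu(x)=\frac{|x|^{\beta\xi_1}}{(1+x^2)^{1+\beta(1+\Xi)/2}} .
$$

Since $\mu$ is even, this equals

$$
2\iint_{x,y>0}\frac{(x^2-y^2)^2}{xy}\Big(|x-y|^{\beta-2}-(x+y)^{\beta-2}\Big)\mu(x)\mu(y)\,dx\,dy,
$$

which is negative for $\beta>2$. ∎

We do not know whether the theorems have analogues for $\beta<2$.

### 3.3 Comparison to the electrostatic limit

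We return to $\beta=2$. At the polygon the matrix $A$ can be found exactly.

**Proposition 6.** *For equal charges $\xi>0$ at $\tau_a=2\pi a/n$, with $N=nM+r$ and $0\le r<n$,*

$$
\partial_a\partial_bF=-\xi^2\,\frac{\sin^2\big(\pi r(a-b)/n\big)}{\sin^2\big(\pi(a-b)/n\big)}\quad(a\ne b),\qquad \partial_a^2F=\xi^2\,r(n-r). \tag{16}
$$

*Proof.* Let $\lambda_M$ be the diagonal value at $z=1$ of the reproducing kernel of polynomials of degree less than $M$, for the weight $|1-z|^{2\xi}$. Then $\lambda_0=0$. For $M\ge1$, fixing one particle in (1) gives $\lambda_M=I_{M-1}(\xi+1)/I_M(\xi)$, and (2) yields $\lambda_{M+1}/\lambda_M=(M+1+2\xi)/M$.

So for each $M\ge0$ there is $\nu>0$ with $\lambda_M=\nu M$ and $\lambda_{M+1}=\nu(M+1+2\xi)$. The splitting by residues in Section 3.1 now gives

$$
K_{ab}=n\nu\big[M\delta_{ab}+(1+2\xi)Q_{ab}\big],\qquad Q_{ab}=\frac1n\sum_{j=0}^{r-1}e^{i\left(j-\frac{N-1}2\right)(\tau_a-\tau_b)} .
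$$

The matrix $Q$ is an orthogonal projection with diagonal $r/n$. It is real because $K$ is. From (8),

$$
A=\nu\big(\xi+\tfrac12\big)(N\mathbf 1+2\Xi Q),\qquad (N\mathbf 1+2\Xi Q)^{-1}=\frac1N\Big(\mathbf 1-\frac{2\Xi}{N+2\Xi}\,Q\Big).
$$

Since $u=0$, equation (9) gives $\partial_a\partial_bF=-\Xi^2Q_{ab}^2$ for $a\ne b$, which is the first formula. The second follows from $\sum_{b\ne a}Q_{ab}^2=r/n-r^2/n^2$. ∎

When $n$ divides $N$, the whole Hessian vanishes. In that case (3) cannot be strengthened by a term quadratic in the distance from the regular polygons. As a check, for $n=N=\xi=2$ direct expansion gives

$$
D_2=36+60y^4+8y^6+y^8,\qquad y=2\cos(\tau/2).
$$

Now take the double scaling limit of [1], with $n$ fixed and $\xi/N\to x>0$. At the polygon,

$$
N^{-2}\,\partial_a^2\log D_N=x^2\,r(n-r)+o(1).
$$

This depends on $N$ modulo $n$, while the contribution of the explicit factor in (1) converges. Hence $N^{-2}\partial_a^2\log Z_n$ has no limit. The electrostatic approximation therefore cannot hold for second derivatives in the positions, even at leading order. The oscillation is of the type known for densities with disconnected support [18], and (16) gives it exactly.

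## 4 Bulk $n$-point functions

Theorem 1 also gives a bound for equal charges anywhere in the plane.

**Corollary 7.** *Let $P(z)=\alpha_0+\dots+\alpha_nz^n$ have degree $n$, let $\xi>0$, and write $N=nM+r$ with $0\le r<n$. Put*

$$
m=\frac1{I_1(\xi)}\int_0^{2\pi}|\alpha_0+\alpha_ne^{it}|^{2\xi}\,\frac{dt}{2\pi}.
$$

*Then*

$$
\det T_N(|P|^{2\xi})\ge m^N\,I_{M+1}(\xi)^{\,r}\,I_M(\xi)^{\,n-r}. \tag{17}
$$

*For $N\le n$ this is the sharp inequality*

$$
\det T_N(|P|^{2\xi})\ge\det T_N(|\alpha_0+\alpha_nz^n|^{2\xi}). \tag{18}
$$

*Proof.* Replace each factor $z-w$ of $P$ with $|w|>1$ by $1-\bar wz$. This preserves $|P|$ on the circle and preserves $|\alpha_0\alpha_n|$. The new leading coefficient has modulus at least $\max(|\alpha_0|,|\alpha_n|)$. So $|\alpha_0|^2+|\alpha_n|^2$ does not decrease, and neither does $m$. By continuity we may then assume that all zeros lie in the open disk.

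We use de Bruijn's averaging device [19]. Let $P^*(z)=z^n\overline{P(1/\bar z)}$ and $P_\varphi=P+e^{i\varphi}P^*$. Since $P/P^*$ is a Blaschke product of degree $n$, all zeros of $P_\varphi$ lie on the circle. Its leading coefficient is $\alpha_n+e^{i\varphi}\bar\alpha_0$. At each point of the circle,

$$
\int_0^{2\pi}|P_\varphi|^{2\xi}\,\frac{d\varphi}{2\pi}=I_1(\xi)\,|P|^{2\xi}.
$$

By Minkowski's inequality $\det^{1/N}$ is concave on positive definite matrices, so

$$
I_1(\xi)\,\big(\det T_N(|P|^{2\xi})\big)^{1/N}\ge\int_0^{2\pi}\big(\det T_N(|P_\varphi|^{2\xi})\big)^{1/N}\,\frac{d\varphi}{2\pi}.
$$

Applying (3) to each $P_\varphi$ proves (17). For $N\le n$ the right side of (17) is $(mI_1)^N$, and the matrix on the right of (18) is $mI_1$ times the identity. ∎

For $N=1$, (18) is the classical inequality of [9, 10]. We leave open whether (18) holds for all polynomials when $N>n$.

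## A Calculation of the traces

### A.1 The operator $C_a$

Rotate so that $\tau_a=0$, and put $y_a=p_a'(0)$. By (4) and (5),

$$
C_aq=C^0q+q(0)p_a,\qquad C^0q=\frac{q(t)\cos\frac t2-q(0)\cos\frac{Nt}2}{\sin\frac t2}.
$$

Summing two geometric series gives

$$
C^0e^{ikt}=i\sum_l\operatorname{sgn}(k-l)\,e^{ilt},
$$

where $l$ runs over the frequencies of $V_N$. Let $\partial$ denote $d/dt$ on $V_N$. Then

$$
\operatorname{tr}C^0=\operatorname{tr}(C^0\partial)=0,\qquad \operatorname{tr}(C^0)^2=N(N-1),\qquad (C^0q)(0)=2q'(0).
$$

Adding the rank one term, we obtain

$$
u_a=p_a(0),\qquad \operatorname{tr}(C_a\partial)=y_a,\qquad \operatorname{tr}C_a^2=N(N-1)+4y_a+u_a^2. \tag{19}
$$

From (4), $g_a'(0)=-u_a/2$ and $g_a''(0)=-N^2/4-y_a$. The function (11) therefore satisfies

$$
v_a(\tau_a)=-\tfrac12N^2-2y_a-\tfrac12u_a^2. \tag{20}
$$

### A.2 The diagonal of $AB$

Let $\Sigma=\sum_{d\ne b}\xi_dK_{bd}L_{bd}$. Evaluating (12) at $\tau_b$ gives $\kappa_bK_{bb}=-v_b(\tau_b)-\Sigma$. So (14) becomes

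$$
(AB)_{bb}=-\big(\xi_b+\tfrac12\big)v_b(\tau_b)-\tfrac12\Sigma. \tag{21}
$$

We compute $\Sigma$ from (7). The identity $c_bc_d=-1+c_d(\tau_b)(c_b-c_d)$ gives

$$
\int c_bc_d\,\rho\,dt=-N+c_d(\tau_b)(u_b-u_d).
$$

Integrating $(pqh)'$ for $p,q\in V_N$ shows that $\sum_d\xi_dC_d=-(\partial+\partial^*)$, where $\partial^*$ is the adjoint of $\partial$ on $V_N$. Hence

$$
\sum_{d\ne b}\xi_d\operatorname{tr}C_bC_d=-2\operatorname{tr}(C_b\partial)-\xi_b\operatorname{tr}C_b^2 .
$$

Using (19), we find

$$
\Sigma=-N\Xi+\xi_bN^2+(2+4\xi_b)y_b+\xi_bu_b^2+\sum_{d\ne b}\xi_d\,c_d(\tau_b)(u_b-u_d).
$$

When this and (20) are inserted in (21), the terms containing $y_b$ cancel and (15) remains.
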